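# A sharp curvature bound for Gaussian probability functions and dimension-free convexity at high probability levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be the distribution function of a nondegenerate normal vector whose marginals have the standard normal distribution function $\Phi$. We prove that $-\nabla^2F\succeq\Phi^{-1}(F)\operatorname{Diag}(\nabla F)$ wherever $F\ge1/2$, in every dimension and for all correlations. Neither the coefficient nor the level $1/2$ can be improved. For probability functions with right-hand side uncertainty, a Gaussian copula, smooth marginals and positive $\alpha$-concave constraint mappings, this identifies the level above which concavity holds uniformly in the dimension and the correlations. For centered normal marginals and $\alpha<1$, that level is $\Phi(\sqrt{1-\alpha})$. Above it, stationary points are global maximizers and, for smooth nondegenerate problems on compact convex sets, the MAJU algorithm reaches the optimal value at rate $O(1/\nu)$. We also obtain Ehrhard and Brunn–Minkowski inequalities for power means of every order $\alpha<1$. They hold for convex bodies of Gaussian measure at least $\Phi(\sqrt{1-\alpha})$, without symmetry or centering.

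*2020 Mathematics Subject Classification.* 90C15, 60E15, 52A40, 90C25.

*Key words and phrases.* Probability functions, Eventual convexity, Probability maximization, Ehrhard inequality, Localization.

## 1. Introduction

Let $\xi\in\mathbb R^m$ be a random vector, $X\subset\mathbb R^n$ a set of decisions and $h\colon X\to\mathbb R^m$ a mapping. The subject of this work is the probability function with right-hand side uncertainty
$$\varphi(x):=\mathbb P\big(\xi\le h(x)\big).\tag{1}$$
It is the objective in probability maximization, and it defines the joint chance constraint $\varphi(x)\ge p$. Numerical methods for either model return stationary points, so one needs to know when such points are globally optimal.

Van Ackooij, Chiu, de Oliveira and Pérez-Aros [15] recently studied the Lipschitz continuity of $\nabla\varphi$ and introduced the MAJU algorithm, which models $\varphi$ by a weighted sum of marginal distribution functions. They prove convergence to stationary points and observe that their model need not lie above or below $\varphi$.

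Their model suggests a question. Let $\xi$ be normal with standard marginals and distribution function $F$. The MAJU model of $F$ at a point $z$ has the diagonal Hessian $-\operatorname{Diag}(z_j\,\partial_jF(z))$, so it infers curvature from the gradient alone. Does the true Hessian, which depends on all the correlations, obey a bound of this form? A Lipschitz constant limits curvature from above, whereas global optimality calls for a bound from below.

The classical lower bounds come from Prékopa's theorem [13], by which $\log F$ is concave, and from Ehrhard's inequality [2], by which $\Phi^{-1}(F)$ is concave. Both compare $-\nabla^2F$ with a matrix of rank one; see [8] for the infinitesimal form of Ehrhard's inequality. They give convex level sets of $\varphi$ when $h$ is concave, but no margin with which to absorb a nonconcave $h$.

Nonconcave mappings are the subject of *eventual convexity*, meaning convexity of $\{\varphi\ge p\}$ for all sufficiently large $p$. Henrion and Strugarek [4] treated $\alpha$-concave mappings with $\alpha<0$ and independent components, and obtained thresholds determined by the marginals. Extensions to copulas with suitable generalized concavity, including Archimedean copulas, appear in [5, 14, 16, 9]. Correlated normal vectors can be handled by the spherical–radial decomposition [17, 9], with thresholds that depend on the dimension. We are not aware of an earlier threshold for this class of mappings that is valid for all dimensions and all correlation matrices.

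We answer the question above by proving that
$$-\nabla^2F(z)\ \succeq\ \Phi^{-1}\big(F(z)\big)\operatorname{Diag}\big(\nabla F(z)\big)\qquad\text{whenever }F(z)\ge\tfrac12,\tag{2}$$
for every nonsingular correlation matrix. Thus the curvature of the MAJU model becomes a true lower bound once each marginal quantile $z_j$ is replaced by the joint quantile $\Phi^{-1}(F(z))$. Equality holds when $m=1$. The proof combines Ehrhard's inequality with a second inequality obtained by localization. Their rank-one terms have opposite signs and can be cancelled exactly.

The first consequence concerns Gaussian copulas with smooth marginals and positive $\alpha$-concave mappings. We give a condition on the marginals that is necessary and sufficient for $\varphi$ to be concave above a given level greater than $1/2$, uniformly in the dimension, the correlations and the mapping. For normal and lognormal marginals, it shows that the thresholds of [4] survive the removal of independence. Singular correlations and countably many inequalities are allowed.

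The second consequence is geometric. The logarithmic Brunn–Minkowski conjecture [1] concerns origin-symmetric convex bodies. Its Gaussian version was proved in [6] for symmetric convex sets in $\mathbb R^d$ containing a ball of radius $\sqrt{(d+1)/2}$. A proof for all symmetric bodies has been announced in [12], and centered bodies are studied in [10]. We show that for convex bodies of Gaussian measure at least $\Phi(1)\approx0.841$, a stronger inequality of Ehrhard type holds without symmetry or centering. The same is true for every power $\alpha<1$ above the level $\Phi(\sqrt{1-\alpha})$.

The third consequence returns to [15]. At probability levels above $1/2$, inequality (2) produces a separable model that bounds the optimal value from above. Under the concavity condition and standard smoothness and compactness assumptions, it also upgrades the stationarity guarantee for MAJU to global optimality.

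Section 2 collects the background. Section 3 states the main results, and Section 4 contains the technical proofs. Section 5 treats probability maximization. Section 6 shows in which respects the results are sharp.

**Notation and Terminology.** The standard Gaussian measure on $\mathbb R^d$ is $\gamma_d$. Inequalities between vectors, the absolute value $|u|$, and the positive and negative parts $u_\pm$ are understood componentwise. The vector of ones is $\mathbf 1$, and $\mathbf 1_K$ equals one on the set $K$ and zero elsewhere. We write $\operatorname{Diag}(g)$ for the diagonal matrix with diagonal $g$, and $\succeq$ for the positive semidefinite order. A convex body is a compact convex set with nonempty interior. The weight $\theta$ of a mean always lies in $[0,1]$.

## 2. Background: means, generalized concavity and two classical theorems

**Definition 1** (Means). *Let $\omega$ be a $C^2$ function on an interval, with $\omega'>0$. Its* index *and its associated* mean *are*
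$$\iota_\omega:=-\frac{\omega''}{\omega'},\qquad A^\theta_\omega(s,t):=\omega^{-1}\big((1-\theta)\omega(s)+\theta\omega(t)\big).$$
*For $\lambda>0$, the* exponential mean *$E^\theta_\lambda$ corresponds to $\omega(t)=-e^{-\lambda t}$, of index $\lambda$. The* power mean *$P^\theta_\alpha$ on $(0,\infty)$ corresponds to $\omega(t)=t^\alpha/\alpha$, read as $\log t$ when $\alpha=0$, of index $(1-\alpha)/t$. Means of vectors are taken componentwise.*

Two differentiations show that $z(\theta)=A_\omega^\theta(s,t)$ satisfies
$$z''=\iota_\omega(z)\,(z')^2.\tag{3}$$
We will use the classical comparison of means [3, Chapter III]: on any interval,
$$\iota_{\omega_1}\le\iota_{\omega_2}\quad\Longrightarrow\quad A^\theta_{\omega_1}\ge A^\theta_{\omega_2}.\tag{4}$$
Indeed, $\omega_2'/\omega_1'$ is then nonincreasing, so $\omega_2\circ\omega_1^{-1}$ is concave. In particular, for $c\in\mathbb R$ and $0<d\le1$,
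$$E^\theta_\lambda(c+ds,\,c+dt)=c+d\,E^\theta_{\lambda d}(s,t)\ \ge\ c+d\,E^\theta_\lambda(s,t).\tag{5}$$

**Definition 2** ($\alpha$-concavity). *A positive function $f$ on a convex set is* $\alpha$-concave *if $f((1-\theta)x+\theta x')\ge P_\alpha^\theta(f(x),f(x'))$ for all $x,x'$ and $\theta$.*

The cases $\alpha=1$ and $\alpha=0$ are concavity and log-concavity. The case $\alpha=-1$ means that $1/f$ is convex.

Throughout the paper, $(\eta_j)_{j\in J}$ is a nonempty finite or countable family of jointly Gaussian variables with mean zero and variance one. For $z\in\mathbb R^J$ we set
$$F(z):=\mathbb P(\eta_j\le z_j\text{ for all }j\in J),\qquad\beta(z):=\Phi^{-1}(F(z)).$$
Since $F(z)\le\Phi(z_j)$,
$$z_j\ge\beta(z)\qquad\text{for all }j\in J.\tag{6}$$
When $J=\{1,\dots,m\}$, the function $F$ is continuous, and there are unit vectors $v_j\in\mathbb R^m$ such that
$$F(z)=\gamma_m(K(z)),\qquad K(z):=\{y\in\mathbb R^m:\langle v_j,y\rangle\le z_j,\ j=1,\dots,m\}.$$
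We call $\eta$ *nondegenerate* if $J$ is finite and its correlation matrix is nonsingular. Then $F$ is positive and smooth, and
$$\partial_jF>0,\qquad\partial_i\partial_jF\ge0\quad(i\ne j),\tag{7}$$
because these derivatives are integrals of the density over faces of an orthant. At a given point $z$ we abbreviate
$$H(u):=-\langle\nabla^2F(z)u,u\rangle,\qquad N(u):=\sum_{j}\partial_jF(z)\,u_j^2,\qquad S(u):=\langle\nabla F(z),u\rangle.$$
We also need the function
$$\kappa(t):=\frac{\Phi(t)}{\Phi'(t)}=\int_0^\infty e^{ts-s^2/2}\,ds.\tag{8}$$
The map $t\mapsto t\kappa(t)$ is an increasing bijection of $(0,\infty)$. For $a>0$ we can therefore define $a^+>a$ by
$$a^+\kappa(a^+)=2a\,\kappa(a),\tag{9}$$
and $a^+$ increases with $a$.

Our analysis rests on the following two theorems.

**Theorem 2.1** (Ehrhard [2]). *If $K_0,K_1\subset\mathbb R^d$ are closed convex sets of positive measure, then*
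$$\Phi^{-1}\big(\gamma_d((1-\theta)K_0+\theta K_1)\big)\ge(1-\theta)\Phi^{-1}(\gamma_d(K_0))+\theta\,\Phi^{-1}(\gamma_d(K_1)).$$

For finite $J$, the set $K((1-\theta)z+\theta z')$ contains $(1-\theta)K(z)+\theta K(z')$. Hence $\beta$ is concave on $\{F>0\}$. In the nondegenerate case, differentiating $F=\Phi\circ\beta$ twice gives
$$H(u)\ \ge\ a\,\kappa(a)\,\frac{S(u)^2}{F(z)}\qquad\text{for all }u\in\mathbb R^m,\text{ where }a=\beta(z).\tag{10}$$

**Theorem 2.2** (Localization lemma [11]; see [7, Lemma 2.1]). *Let $f_0,f_1$ be lower semicontinuous, Lebesgue integrable functions on $\mathbb R^m$ with positive integrals. Then there are $y,y'\in\mathbb R^m$ and an affine function $\ell\colon[0,1]\to[0,\infty)$ such that*
$$\int_0^1\ell(t)^{m-1}f_i\big((1-t)y+ty'\big)\,dt>0,\qquad i=0,1.$$

## 3. New insights on the curvature of probability functions

We begin with the Hessian bound, which is proved in Subsection 4.2.1.

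**Theorem 3.1** (Main result). *Let $\eta$ be nondegenerate, and let $z$ satisfy $F(z)=\Phi(a)$ with $a\ge0$.*

*a) It holds that $-\nabla^2F(z)\succeq a\operatorname{Diag}(\nabla F(z))$.*

*b) If $a>0$ and $\langle\nabla F(z),u\rangle=0$, then $-\langle\nabla^2F(z)u,u\rangle\ge a^+\sum_j\partial_jF(z)u_j^2$.*

The integrated form needs no nondegeneracy. Its proof is in Subsection 4.2.2.

**Theorem 3.2** (Global form). *Let $J$ be finite or countable, with arbitrary correlations. Let $a>0$, and let $z^0,z^1\in\mathbb R^J$ satisfy $F(z^0),F(z^1)\ge\Phi(a)$. Then:*

*a) $F\big(E^\theta_{a^+}(z^0,z^1)\big)\ge\Phi(a)$;*

*b) $F\big(E^\theta_a(z^0,z^1)\big)\ge(1-\theta)F(z^0)+\theta F(z^1)$;*

*c) if $\omega$ is as in Definition 1 on $[a,\infty)$, and $\iota_\omega$ is nonincreasing with values in $[0,a]$, then*
$$\beta\big(A^\theta_\omega(z^0,z^1)\big)\ge A^\theta_\omega\big(\beta(z^0),\beta(z^1)\big).$$

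Part b) says that, above the level $\Phi(a)$, every such distribution function is concave in the variables $e^{-az_j}$. We apply this to (1) in the following setting.

**Assumption 1.** *The set $X$ is convex and, for each $j\in J$:*

*i) $\xi_j=Q_j(\eta_j)$, where $Q_j\colon\mathbb R\to\mathbb R$ is $C^2$, unbounded above, and satisfies $Q_j'>0$;*

*ii) $h_j\colon X\to(0,\infty)$ is $\alpha_j$-concave for some real $\alpha_j\le1$.*

Thus $\xi$ has a Gaussian copula, and $Q_j\circ\Phi^{-1}$ is the quantile function of $\xi_j$. For $a>0$ such that $Q_j(a)>0$ for all $j$, define
$$\Lambda(a):=\sup_{j\in J}\ \sup_{t\ge a}\left[(1-\alpha_j)\frac{Q_j'(t)}{Q_j(t)}-\frac{Q_j''(t)}{Q_j'(t)}\right].\tag{11}$$
This quantity involves only the marginals and the exponents $\alpha_j$.

**Theorem 3.3** (Convexity for all correlations). *Under Assumption 1, let $a>0$ be such that $Q_j(a)>0$ for all $j$.*

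*a) If $\Lambda(a)\le a^+$, then $\{x\in X:\varphi(x)\ge p\}$ is convex for every $p\in[\Phi(a),1)$.*

*b) If $\Lambda(a)\le a$, then in addition $\varphi$ is concave on $\{x\in X:\varphi(x)\ge\Phi(a)\}$.*

*Proof.* Put $\lambda=a^+$ in case a) and $\lambda=a$ in case b). Take $x^0,x^1\in X$ with $\varphi(x^i)\ge\Phi(a)$. Then $h_j(x^i)\ge Q_j(a)$, so $z^i_j:=Q_j^{-1}(h_j(x^i))\ge a$ is well defined and $F(z^i)=\varphi(x^i)$.

The bracket in (11) is the index of $\omega_j:=Q_j^{\alpha_j}/\alpha_j$, read as $\log Q_j$ when $\alpha_j=0$. For $x^\theta=(1-\theta)x^0+\theta x^1$, generalized concavity and (4) give
$$h_j(x^\theta)\ge P^\theta_{\alpha_j}\big(h_j(x^0),h_j(x^1)\big)=Q_j\big(A^\theta_{\omega_j}(z_j^0,z_j^1)\big)\ge Q_j\big(E^\theta_\lambda(z_j^0,z_j^1)\big).$$
Hence $\varphi(x^\theta)\ge F(E^\theta_\lambda(z^0,z^1))$. Theorem 3.2 yields b), as well as a) for $p=\Phi(a)$. Larger levels follow because $\Lambda(a)$ is nonincreasing in $a$ and $a^+$ is increasing. □

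Example 1 will show that the condition in b) cannot be weakened. Two families of marginals deserve explicit mention.

**Corollary 3.4.** *Let $X$ be convex and each $h_j$ be positive and $\alpha_j$-concave, with $\alpha_j<1$. Let $a>0$, and suppose that one of the following holds:*

*i) $\xi$ is jointly normal, with means $\mu_j$ and standard deviations $\sigma_j>0$, and $a(a+\mu_j/\sigma_j)\ge1-\alpha_j$ for all $j$;*

*ii) $(\log\xi_j)_j$ is jointly normal, with standard deviations $\sigma_j>0$, and $a\ge-\alpha_j\sigma_j$ for all $j$.*

*Then $\{x\in X:\varphi(x)\ge\Phi(a)\}$ is convex, and $\varphi$ is concave on it.*

*Proof.* In case i), $Q_j(t)=\mu_j+\sigma_jt$ is positive at $a$, and the bracket in (11) equals $(1-\alpha_j)/(t+\mu_j/\sigma_j)$. In case ii), $Q_j(t)$ is a positive multiple of $e^{\sigma_jt}$, and the bracket equals $-\alpha_j\sigma_j$. In both cases $\Lambda(a)\le a$. □

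In both cases, the condition on $a$ says that $t^{1-\alpha_j}$ times the density of $\xi_j$ decreases beyond the quantile of order $\Phi(a)$. This is the condition that defines the threshold of [4] for independent components. For centered normal vectors, the resulting levels are approximately $0.841$, $0.921$ and $0.958$ for $\alpha=0$, $-1$ and $-2$.

We next state the geometric form of Theorem 3.2. The support function of a convex body $K$ is denoted by $s_K$.

**Corollary 3.5** (Ehrhard inequality for power means). *Let $\alpha<1$, and let $K_0,K_1\subset\mathbb R^d$ be convex bodies with $\gamma_d(K_i)\ge\Phi(\sqrt{1-\alpha})$. Their support functions are positive on the unit sphere, and the set*
$$W:=\big\{y:\langle v,y\rangle\le P_\alpha^\theta(s_{K_0}(v),s_{K_1}(v))\text{ for all unit vectors }v\big\}$$
*satisfies*
$$\Phi^{-1}(\gamma_d(W))\ge P^\theta_\alpha\big(\Phi^{-1}(\gamma_d(K_0)),\,\Phi^{-1}(\gamma_d(K_1))\big),\tag{12}$$
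$$\gamma_d(W)\ge(1-\theta)\gamma_d(K_0)+\theta\gamma_d(K_1).\tag{13}$$

*Proof.* Let $J$ be a countable dense subset of the unit sphere, and put $\eta_v=\langle v,\zeta\rangle$ with $\zeta\sim\gamma_d$. For $z^i=(s_{K_i}(v))_{v\in J}$ we have $F(z^i)=\gamma_d(K_i)$. By (6) and continuity, $s_{K_i}\ge a:=\sqrt{1-\alpha}$ on the sphere. Continuity also gives $F(P_\alpha^\theta(z^0,z^1))=\gamma_d(W)$. On $[a,\infty)$, the index $(1-\alpha)/t$ decreases and lies in $[0,a]$. So Theorem 3.2 c) gives (12), while Theorem 3.2 b) and (4) give (13). □

For $\alpha=0$, inequality (13) implies the logarithmic Brunn–Minkowski inequality $\gamma_d(W)\ge\gamma_d(K_0)^{1-\theta}\gamma_d(K_1)^\theta$ for all convex bodies of Gaussian measure at least $\Phi(1)$.

## 4. Technical results and proofs of the curvature bound

We first treat directions $u\ge0$, along which the polyhedra $K(z)$ are nested. General directions are then reached through (7).

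### 4.1. Nonnegative directions

Exponential means are suited to localization because of (5). On any line, an exponential combination of two nested polyhedra contains the corresponding combination of their sections. We therefore start in dimension one.

#### 4.1.1. One-dimensional estimates

For $c\in\mathbb R$, put
$$\lambda_c:=c+\frac{\kappa(c)}{\kappa'(c)},\qquad b_c:=(\lambda_c-c)\,\kappa(c).$$

**Lemma 4.1.** *For every $c\in\mathbb R$, we have $\lambda_c>\max\{c,0\}$, $b_c>1$, and*
$$(\lambda_c-t)\,\kappa(t)\le b_c\qquad\text{for all }t\in\mathbb R.$$

*Proof.* By (8), $\kappa$ and all its derivatives are positive and tend to zero at $-\infty$. Moreover, $\kappa'=1+t\kappa$ and $\kappa''=\kappa+t\kappa'$. Hence $\lambda_t>t$ and $\lambda_t=\kappa''(t)/\kappa'(t)>0$.

The Cauchy–Schwarz inequality applied to the derivatives of the integral in (8) gives $(\kappa'')^2<\kappa'\kappa'''$. Thus $t\mapsto\lambda_t$ is strictly increasing. The derivative of $t\mapsto(\lambda_c-t)\kappa(t)$ equals $\kappa'(t)(\lambda_c-\lambda_t)$, so this function strictly increases up to $t=c$ and decreases afterwards. Its maximum is therefore $b_c$. Since it can be written as $\lambda_c\kappa(t)+1-\kappa'(t)$, its limit at $-\infty$ is one, and so $b_c>1$. □

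For the rest of Subsection 4.1, fix $c\in\mathbb R$ and write $\lambda=\lambda_c$, $b=b_c$ and $q=b-1>0$.

**Lemma 4.2.** *Let $I$ be a compact interval and $\rho(t)=\ell(t)^ke^{-t^2/2}$, where $k\ge0$ is an integer and $\ell$ is affine and positive on the interior of $I$. Let $[l_0,r_0]\subset[l_1,r_1]\subset I$ with $l_0<r_0$, and set*
$$r_\theta:=E^\theta_\lambda(r_0,r_1),\qquad l_\theta:=-E^\theta_\lambda(-l_0,-l_1),\qquad\mu(\theta):=\int_{l_\theta}^{r_\theta}\rho(t)\,dt.$$
*Then $\mu^{-q}$ is convex on $[0,1]$.*

*Proof.* The function $\mu$ is positive and smooth, so it suffices to prove $\mu\mu''\le b(\mu')^2$ on $(0,1)$. Write $\mu'=f_++f_-$, where
$$f_+:=\rho(r_\theta)\,r_\theta',\qquad f_-:=-\rho(l_\theta)\,l_\theta'.$$
Both terms are nonnegative because the intervals are nested.

We claim that $\mu f_+'\le bf_+^2$. This is trivial if $r_0=r_1$. Otherwise $r=r_\theta$ is interior to $I$, and we put $t=-\rho'(r)/\rho(r)$. Since $(\log\rho)''\le-1$,
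$$\rho(r-s)\le\rho(r)\,e^{ts-s^2/2}\qquad\text{whenever }r-s\in I.$$
Integrating over $s\in[0,r_\theta-l_\theta]$ gives $\mu\le\rho(r)\kappa(t)$. By (3),
$$f_+'=\rho'(r)(r_\theta')^2+\rho(r)\,r_\theta''=(\lambda-t)\,\rho(r)\,(r_\theta')^2.$$
If $t\ge\lambda$, then $f_+'\le0$ and the claim holds. If $t<\lambda$, Lemma 4.1 gives
$$\mu f_+'\le(\lambda-t)\,\kappa(t)\,f_+^2\le bf_+^2.$$
Reflecting the line shows in the same way that $\mu f_-'\le bf_-^2$. Consequently,
$$\mu\mu''\le b(f_+^2+f_-^2)\le b(f_++f_-)^2=b(\mu')^2.\qquad\square$$

#### 4.1.2. Localization

The reduction to segments below is the standard use of Theorem 2.2 for inequalities of Brunn–Minkowski type.

**Proposition 4.3.** *Let $\eta$ be nondegenerate, let $z^0\le z^1$, and put $z^\theta=E^\theta_\lambda(z^0,z^1)$. Then*
$$F(z^\theta)^{-q}\le(1-\theta)F(z^0)^{-q}+\theta F(z^1)^{-q}.$$

*Proof.* Write $K_\theta=K(z^\theta)$, so that $K_0\subset K_\theta\subset K_1$. Suppose that the inequality fails for some $\theta\in(0,1)$. Then there are numbers $c_i>F(z^\theta)/F(z^i)$, $i=0,1$, with
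$$(1-\theta)c_0^q+\theta c_1^q<1.$$
The functions
$$f_i(y):=\big(c_i\mathbf 1_{\operatorname{int}K_i}(y)-\mathbf 1_{K_\theta}(y)\big)e^{-\|y\|^2/2},\qquad i=0,1,$$
are lower semicontinuous and integrable, with positive integrals. Apply Theorem 2.2, and let $\pi$ be the measure on the resulting segment that carries both the weight $\ell^{m-1}$ and the factor $e^{-\|y\|^2/2}$. Then $c_i\pi(K_i)>\pi(K_\theta)$ for $i=0,1$. In particular $\pi(K_0)>0$, and
$$\pi(K_\theta)^{-q}>(1-\theta)\pi(K_0)^{-q}+\theta\,\pi(K_1)^{-q}.\tag{14}$$

If the segment is a single point, that point belongs to all three sets, which contradicts (14). Otherwise, parametrize the segment as $\{\bar y+te:t\in I\}$, with $\|e\|=1$ and $\bar y\perp e$. Up to a positive factor, $\pi$ has a density $\rho$ of the form in Lemma 4.2. The sections of $K_0$ and $K_1$ are nested intervals $[l_0,r_0]\subset[l_1,r_1]\subset I$, with $l_0<r_0$.

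We check that the section of $K_\theta$ contains $[l_\theta,r_\theta]$. Fix $t$ in this interval and an index $j$, and put $d=\langle v_j,e\rangle\in[-1,1]$. Suppose first that $d>0$. Since $z_j^i\ge\langle v_j,\bar y\rangle+dr_i$ for $i=0,1$, monotonicity of the mean and (5) give
$$z_j^\theta\ \ge\ \langle v_j,\bar y\rangle+d\,r_\theta\ \ge\ \langle v_j,\bar y+te\rangle.$$
If $d<0$, the same argument applies with $|d|$ and $-l_i$ in place of $d$ and $r_i$. If $d=0$, then $z_j^\theta\ge z_j^0\ge\langle v_j,\bar y\rangle$.

Hence $\pi(K_\theta)$ is at least the mass of $[l_\theta,r_\theta]$, and Lemma 4.2 contradicts (14). □

**Corollary 4.4.** *Let $\eta$ be nondegenerate. For all $z\in\mathbb R^m$, $u\ge0$ and $c\in\mathbb R$,*
$$H(u)\ \ge\ \lambda_cN(u)-(\lambda_c-c)\,\kappa(c)\,\frac{S(u)^2}{F(z)}.\tag{15}$$

*Proof.* For $t$ near zero, set $z_j(t)=z_j-\lambda^{-1}\log(1-\lambda tu_j)$. Each $z_j(t)$ is nondecreasing, and $e^{-\lambda z_j(t)}$ is affine in $t$. Let $f(t)=F(z(t))$. Proposition 4.3, applied to pairs of points on this curve, shows that $f^{-q}$ is convex. Thus $ff''\le b(f')^2$. Substituting $f(0)=F(z)$, $f'(0)=S(u)$ and $f''(0)=-H(u)+\lambda N(u)$ gives (15). □

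### 4.2. Proofs of the main results

#### 4.2.1. The Hessian bound

*Proof of Theorem 3.1.* The vectors $u_+$ and $u_-$ have disjoint supports, so (7) gives $\langle\nabla^2F(z)u_+,u_-\rangle\ge0$. Therefore
$$H(u)\ \ge\ H(u_+)+H(u_-)\ \ge\ H(|u|).\tag{16}$$

a) By (16) and the identity $N(u)=N(|u|)$, we may assume $u\ge0$. Put $T=\kappa(a)S(u)^2/F(z)$. Inequality (15) with $c=a$ and inequality (10) read
$$H(u)\ge\lambda_aN(u)-(\lambda_a-a)T,\qquad H(u)\ge aT.$$
Multiply the first by $a\ge0$ and the second by $\lambda_a-a>0$, and add. The terms in $T$ cancel, leaving $\lambda_aH(u)\ge a\lambda_aN(u)$. Since $\lambda_a>0$, this proves a).

b) Now $S(u_+)=S(u_-)=:s$. Put $c=a^+$ and $T=2\kappa(c)s^2/F(z)$. Applying (15) to $u_+$ and $u_-$ and using (16), we obtain
$$H(u)\ge\lambda_cN(u)-(\lambda_c-c)T.$$
Applying (10) to $|u|$ and using (16) and (9), we obtain
$$H(u)\ge4a\,\kappa(a)\frac{s^2}{F(z)}=cT.$$
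The same linear combination as before gives $H(u)\ge cN(u)$. □

#### 4.2.2. From local to global

*Proof of Theorem 3.2.* We may assume $z^0\ne z^1$. In Claims 1 and 2, $\eta$ is nondegenerate.

*Claim 1: part a) holds.* Fix $\lambda\in(0,a^+)$, put $z^\theta=E_\lambda^\theta(z^0,z^1)$, and define
$$\psi(\tau):=\min_{\theta\in[0,1]}F(z^\theta+\tau\mathbf 1),\qquad\tau\ge0.$$
This function is continuous and tends to one as $\tau\to\infty$.

Suppose that $\psi(\tau)=\Phi(a)$ for some $\tau>0$. By (7), the values at $\theta=0$ and $\theta=1$ exceed $\Phi(a)$, so the minimum is attained at an interior $\theta$. At the corresponding point $z^\theta+\tau\mathbf 1$, the velocity $u=dz^\theta/d\theta$ is nonzero and satisfies $S(u)=0$. By (3) and Theorem 3.1 b), the second derivative in $\theta$ is
$$-H(u)+\lambda N(u)\le-(a^+-\lambda)N(u)<0.$$
This is impossible at a minimum. The intermediate value theorem now gives $\psi(\tau)>\Phi(a)$ for all $\tau>0$. Letting $\tau\downarrow0$ and then $\lambda\uparrow a^+$ proves the claim.

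*Claim 2: parts b) and c) hold.* Let $\omega$ be as in c). By (6), the curve $z^\theta=A_\omega^\theta(z^0,z^1)$ is well defined. Put $f(\theta)=F(z^\theta)$ and $B(\theta)=\beta(z^\theta)$. Since $\iota_\omega\le a^+$, Claim 1 and (4) show that $B\ge a$ on $[0,1]$.

Fix $\theta$, and write $u=dz^\theta/d\theta$ and $\iota=\iota_\omega(B)$. Then $0\le\iota\le a\le B$. By (6) and monotonicity of the index, $\iota_\omega(z_j^\theta)\le\iota$ for all $j$. Using (3), then Theorem 3.1 a), and then (10), we find
$$f''\le-H(u)+\iota N(u)\le-\Big(1-\frac{\iota}{B}\Big)H(u)\le-(B-\iota)\,\Phi'(B)\,(B')^2.$$
On the other hand, $f=\Phi(B)$ gives $f''=\Phi'(B)\big(B''-B(B')^2\big)$. It follows that $B''\le\iota_\omega(B)(B')^2$, that is, $(\omega\circ B)''\le0$. This proves c).

Taking $\omega(t)=-e^{-at}$ yields
$$F\big(E_a^\theta(z^0,z^1)\big)\ge\Phi\big(E_a^\theta(\beta(z^0),\beta(z^1))\big).$$
The index of $\Phi$ is $\iota_\Phi(t)=t$, which is at least $a$ on $[a,\infty)$. By (4), the right-hand side is at least $(1-\theta)F(z^0)+\theta F(z^1)$. This proves b).

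*Claim 3: nondegeneracy can be removed.* Let $J$ be finite, with correlation matrix $R$. The function $\tau\mapsto\beta(z^i+\tau\mathbf 1)$ is concave, nondecreasing and unbounded on $[0,\infty)$, hence strictly increasing. So $F(z^i+\tau\mathbf 1)>\Phi(a)$ for $\tau>0$.

Let $F_\varepsilon$ correspond to the nonsingular correlation matrix $(1-\varepsilon)R+\varepsilon I$. Convergence in distribution and continuity of $F$ give $F_\varepsilon\to F$ pointwise as $\varepsilon\downarrow0$. For fixed $\tau>0$ and small $\varepsilon$, Claims 1 and 2 therefore apply to $F_\varepsilon$ and the points $z^i+\tau\mathbf 1$. Letting $\varepsilon\downarrow0$ and then $\tau\downarrow0$ proves the theorem for finite $J$.

If $J$ is countable, exhaust it by increasing finite subsets. The associated distribution functions decrease pointwise to $F$, so each satisfies the hypothesis. The three conclusions pass to the limit. □

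## 5. Probability maximization: global guarantees for the MAJU algorithm

We now consider
$$\text{(PMP)}\qquad\max_{x\in X}\ \varphi(x)=\mathbb P(\xi\le h(x)).$$

**Assumption 2.** *The vector $\eta\in\mathbb R^m$ is nondegenerate, $\xi_j=Q_j(\eta_j)$ with $Q_j$ as in Assumption 1 i), and $h_j$ takes its values in the range of $Q_j$.*

Put $z_j(x)=Q_j^{-1}(h_j(x))$, so that $\varphi(x)=F(z(x))$. At a center $\hat x^\nu\in X$, the model of [15] is
$$M_\nu(x)=\varphi(\hat x^\nu)+\sum_{j=1}^mw_j^\nu\big[\Phi(z_j(x))-\Phi(z_j(\hat x^\nu))\big],$$
where $w^\nu\in[0,1]^m$ is chosen so that $\nabla M_\nu(\hat x^\nu)=\nabla\varphi(\hat x^\nu)$.

We recall the iteration [15, Algorithm 1 and Assumption 3]. Given $L_k>0$, it computes a stationary point $x^{k+1}$ for the maximization of $M_\nu-\frac{L_k}2\|\cdot-\hat x^\nu\|^2$ over $X$, with objective value at least $M_\nu(\hat x^\nu)$. It stops if $x^{k+1}=\hat x^\nu$. Otherwise, for a fixed $c\in(0,1)$, it tests whether
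$$\varphi(x^{k+1})\ge\varphi(\hat x^\nu)+\tfrac c2\|x^{k+1}-\hat x^\nu\|^2.\tag{17}$$
If so, the step is *serious*: $x^{k+1}$ becomes the next center, and the proximal parameter is reset within a fixed bounded interval. If not, the step is *null*, and the parameter is multiplied by a fixed factor greater than one.

### 5.1. Summary of global properties

Our first result needs no convexity of $X$ and no concavity of $h$.

**Theorem 5.1** (A separable upper model). *Under Assumption 2, let $\hat x\in X$ satisfy $\varphi(\hat x)=\Phi(a)$ with $a>0$. Put $\hat z=z(\hat x)$ and*
$$U(x):=\varphi(\hat x)+\frac1a\sum_{j=1}^m\partial_jF(\hat z)\Big(1-e^{-a(z_j(x)-\hat z_j)}\Big).$$
*Then $\varphi(x)\le U(x)$ whenever $\varphi(x)\ge\varphi(\hat x)$. In particular, $\sup_X\varphi\le\sup_XU$.*

**Remark 1.** Choose the weights $w_j=\partial_jF(\hat z)/\Phi'(\hat z_j)$, which form the copula gradient of [15, Remark 3]. With $u_j=z_j(x)-\hat z_j$, the $j$-th terms of the MAJU model and of $U$ are, respectively,
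$$\partial_jF(\hat z)\int_0^{u_j}e^{-\hat z_js-s^2/2}\,ds\qquad\text{and}\qquad\partial_jF(\hat z)\int_0^{u_j}e^{-as}\,ds.$$
So $U$ is built from the same evaluation of $F$ and $\nabla F$. It involves no Lipschitz constant and never exceeds the linear model $F(\hat z)+\langle\nabla F(\hat z),u\rangle$.

For convex $X$, a point $\hat x\in X$ is stationary for (PMP) if $\langle\nabla\varphi(\hat x),x-\hat x\rangle\le0$ for all $x\in X$.

**Theorem 5.2** (Convergence to the optimal value). *Suppose that Assumptions 1 and 2 hold, that $X$ is compact, and that $h$ has a Lipschitz continuous Jacobian near $X$. Let $a>0$ satisfy $Q_j(a)>0$ for all $j$ and $\Lambda(a)\le a$.*

*a) Every stationary point $\hat x$ with $\varphi(\hat x)\ge\Phi(a)$ is a global maximizer of* (PMP).

*b) If $\varphi(\hat x^0)\ge\Phi(a)$, then the MAJU algorithm either stops at a global maximizer or makes infinitely many serious steps. In the second case there is a constant $C$, depending on the problem and the algorithm parameters, such that*
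$$\max_X\varphi-\varphi(\hat x^\nu)\le\frac C\nu\qquad\text{for all }\nu\ge1.$$

The rates in [15] assume a Polyak–Łojasiewicz–Kurdyka property and measure progress towards a stationary point. Theorem 5.2 needs no such property, and it measures the gap to the global optimum.

### 5.2. Analysis and proofs

*Proof of Theorem 5.1.* Let $\varphi(x)\ge\varphi(\hat x)$, and put $z^\theta=E_a^\theta(\hat z,z(x))$. For $\theta\in(0,1]$, Theorem 3.2 b) gives
$$\varphi(x)-\varphi(\hat x)\le\frac{F(z^\theta)-F(\hat z)}\theta.$$
The derivative of $z_j^\theta$ at $\theta=0$ is $\big(1-e^{-a(z_j(x)-\hat z_j)}\big)/a$. Letting $\theta\downarrow0$ proves the first assertion. The second follows because $U(\hat x)=\varphi(\hat x)$. □

*Proof of Theorem 5.2.* Let $x^*$ be a global maximizer. By Theorem 3.3 b), every $x\in X$ with $\varphi(x)\ge\Phi(a)$ satisfies
$$\varphi(x^*)-\varphi(x)\le\langle\nabla\varphi(x),x^*-x\rangle.\tag{18}$$
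This proves a). By (17), all centers satisfy $\varphi(\hat x^\nu)\ge\Phi(a)$. If the algorithm stops, the last center is stationary because $\nabla M_\nu(\hat x^\nu)=\nabla\varphi(\hat x^\nu)$, and a) applies.

Suppose that it does not stop. With (18) in hand, the usual argument for proximal methods applies. Since $X$ is convex and compact and $w^\nu\in[0,1]^m$, the gradients of $\varphi$ and of all the models have a common Lipschitz constant $\bar L$ on $X$. Hence, for $x\in X$,
$$\|\nabla M_\nu(x)-\nabla\varphi(x)\|\le2\bar L\|x-\hat x^\nu\|,\qquad|M_\nu(x)-\varphi(x)|\le\bar L\|x-\hat x^\nu\|^2.$$
The second estimate shows that (17) holds whenever $L_k\ge2\bar L+c$. Thus there are infinitely many serious steps, and $L_k\le L_{\max}$ for some constant $L_{\max}$.

Let $\delta_\nu=\varphi(x^*)-\varphi(\hat x^\nu)$, $d_\nu=\hat x^{\nu+1}-\hat x^\nu$ and $D=\operatorname{diam}X$. Stationarity in the subproblem gives
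$$\langle\nabla M_\nu(\hat x^{\nu+1})-L_kd_\nu,\ x^*-\hat x^{\nu+1}\rangle\le0.$$
Together with (18), this yields $\delta_{\nu+1}\le(2\bar L+L_{\max})D\|d_\nu\|$. By (17),
$$\delta_\nu\ge\delta_{\nu+1}+\frac{\delta_{\nu+1}^2}{C_0},\qquad C_0:=\frac{2(2\bar L+L_{\max})^2D^2}{c}.$$
Each serious step strictly increases $\varphi$, so $0<\delta_\nu\le1$ for all $\nu$. Therefore
$$\frac1{\delta_{\nu+1}}-\frac1{\delta_\nu}\ge\frac1{C_0+\delta_{\nu+1}}\ge\frac1{C_0+1}.$$
Summing proves b) with $C=C_0+1$. □

## 6. Sharpness of the approach: examples

The first two examples use $\eta_j=\sqrt{1-\sigma^2}\,\zeta_0+\sigma\zeta_j$, where $0<\sigma<1$ and $\zeta_0,\dots,\zeta_m$ are independent standard normal variables. With $Y_m=\max_{1\le j\le m}\zeta_j$,
$$F(t\mathbf 1)=\mathbb E\,\Phi\Big(\frac{t-\sigma Y_m}{\sqrt{1-\sigma^2}}\Big).\tag{19}$$
The first two derivatives of (19) in $t$ are $N(\mathbf 1)$ and $-H(\mathbf 1)$. Recall that $Y_m-\sqrt{2\log m}\to0$ in probability. Since $\Phi$, $\Phi'$ and $\Phi''$ are bounded and continuous, the limits below may be taken under the expectation.

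**Example 1** (The coefficient is optimal). Fix $t>a\ge0$, and take $\sigma=(t-a)/\sqrt{2\log m}$. At $z=t\mathbf 1$, as $m\to\infty$,
$$F(z)\to\Phi(a),\qquad N(\mathbf 1)\to\Phi'(a),\qquad H(\mathbf 1)\to a\,\Phi'(a).$$
Thus the coefficient in Theorem 3.1 a) cannot be increased, even if all the $z_j$ are known to be large. In particular, no fixed positive multiple of the MAJU curvature $\operatorname{Diag}(z_j\partial_jF)$ is a valid lower bound in all dimensions.

The example also shows that the condition in Theorem 3.3 b) is necessary for a uniform statement. Suppose $\Lambda(a)>a$. Then one of the functions $\omega=Q_j^{\alpha_j}/\alpha_j$ satisfies $\iota_\omega(t)>a'$ for some $t>a'>a$. Give all components this marginal and the $\alpha_j$-concave mapping $x\mapsto Q_j(\omega^{-1}(x))$ on $X=\omega([a,\infty))$. Use the correlations above with $a'$ in place of $a$. At $x=\omega(t)$,
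$$\varphi(x)\to\Phi(a')>\Phi(a),\qquad\varphi''(x)\to\frac{(\iota_\omega(t)-a')\,\Phi'(a')}{\omega'(t)^2}>0.$$
For large $m$, therefore, $\varphi$ is not concave on $\{\varphi\ge\Phi(a)\}$.

**Example 2** (The level $1/2$ is optimal). Fix $a<0$ and $\sigma\in(0,1)$, and take $t=\sigma\sqrt{2\log m}+a\sqrt{1-\sigma^2}$. Then
$$F(t\mathbf 1)\to\Phi(a),\qquad\frac{H(\mathbf 1)}{N(\mathbf 1)}\to\frac a{\sqrt{1-\sigma^2}}<a.$$
So the matrix inequality in (2) fails at levels arbitrarily close to any prescribed $p\in(0,1/2)$.

**Example 3** (The threshold for (13) is optimal). Let $0<t_0<t_1<\sqrt{1-\alpha}$ and $\theta\in(0,1)$. On $[t_0,t_1]$, the index $(1-\alpha)/t$ strictly exceeds $\iota_\Phi(t)=t$. The argument for (4) then gives
$$\Phi\big(P^\theta_\alpha(t_0,t_1)\big)<(1-\theta)\Phi(t_0)+\theta\Phi(t_1).$$
For the boxes $K_i=[-L,t_i]\times[-L,L]^{d-1}$, the set $W$ lies in the half-space $\{y_1\le P^\theta_\alpha(t_0,t_1)\}$, and $\gamma_d(K_i)\to\Phi(t_i)$ as $L\to\infty$. Hence (13) fails for large $L$, in every dimension.

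**Example 4** (The exponent $a^+$ is nearly optimal). Let $p=\Phi(a)$ with $a>0$, and put $s_p=\Phi^{-1}((1+p)/2)$. For $m=2$ and $\eta_2=-\eta_1$, we have $F(z)=\Phi(z_1)+\Phi(z_2)-1$ on the positive quadrant. Take $z^0=(s+\delta,s-\delta)$ and $z^1=(s-\delta,s+\delta)$, with $s=s(\delta)$ chosen so that $F(z^i)=p$. Then $s\to s_p$ as $\delta\to0$, and Taylor expansion gives
$$F\big(E_\lambda^{1/2}(z^0,z^1)\big)-p=(s-\lambda)\,\Phi'(s)\,\delta^2+O(\delta^4).$$
So Theorem 3.2 a) fails if $a^+$ is replaced by any $\lambda>s_p$. Table 1 compares the exponents.

**Table 1.** Exponents at common probability levels, rounded to two decimals.

| $p$ | $a$ (concavity, optimal) | $a^+$ (convexity, proved) | $s_p$ (convexity, upper limit) |
|---|---|---|---|
| 0.90 | 1.28 | 1.58 | 1.64 |
| 0.95 | 1.64 | 1.93 | 1.96 |
| 0.99 | 2.33 | 2.57 | 2.58 |

Since $t\kappa(t)(1-\Phi(t))\to1$ as $t\to\infty$, definition (9) gives $(1-\Phi(a^+))/(1-\Phi(s_p))\to1$ as $p\to1$. The exponent for concavity is thus exact, while the exponent for convexity of level sets is asymptotically exact. We do not determine whether $a^+$ can be replaced by $s_p$ at a fixed level.
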